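# Asymptotic Dominance Results for Local Multiplicative Bias Correction with a Fitted Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a parametric start can be fitted so that it removes the leading bias when the model is right and still helps however wrong the model is. We consider gamma kernel estimators with a local log linear correction, bandwidths of order $n^{-2/5}$, and positive smooth densities on $(0,\infty)$ which satisfy integrability conditions forcing $f(x)=o(x^{1/2})$ at zero. On this class the answer is positive. It suffices to fit the shape of a gamma start from the variance of the log data under weights $X_i^{-3/2}$. The start then lowers the asymptotic integrated squared error at every density. With maximum likelihood, or any other power in the weights, it can raise this error by an arbitrarily large factor. We also construct a closed form estimator which has no leading bias at the gamma densities of the class and improves on both of Chen's gamma kernel estimators throughout the class. For symmetric kernels and smooth densities with finite variance, the maximum likelihood normal start lowers the leading integrated squared bias of the local log linear estimator in every dimension.

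*Key words and phrases:* semiparametric density estimation, asymmetric kernel, parametric start, misspecification, uncertainty inequality.

*JEL Classification:* C13, C14.

## 1 Introduction

An actuary studying claim sizes, or an economist studying incomes, usually has a parametric model in mind but does not believe it to be exact. Multiplicative bias correction is designed for this situation. The fitted model serves as a start and is multiplied by a nonparametric correction factor, see Hjort and Glad (1995) and Hjort and Jones (1996) (H&J). Hagmann and Scaillet (2003) (H&S) develop this approach for positive data, using the gamma kernel of Chen (2000). They call it local multiplicative bias correction (LMBC).

The gain under a correct model is well understood. Much less is known about the cost of a wrong one. In the simulations of H&S, the estimator with a gamma start and a log linear correction (ALMBC) beats the same estimator without a start (ALLL) in every design. H&S caution that this ranking may reverse under stronger misspecification. We ask whether such a reversal can be ruled out. Can the start be fitted so that it is exact at the model and beneficial at every other density?

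Earlier comparisons of starts rely on lists of test densities, see Hjort and Glad (1995), Hjort (1995) and Naito (2004). Naito also tunes his correction by estimating functionals of density derivatives. The closest result valid for all smooth densities is that of Hall and Tao (2002), and it involves no start. For symmetric kernels, they show that local log linear fitting has a larger integrated squared bias than kernel smoothing, by a factor of up to four. To our knowledge, no start fitted by sample moments has been shown to help at every smooth density. Such a result is a counterpart of the theorem of Chernoff and Savage (1958), by which normal scores tests are efficient at the normal model and beat the $t$-test elsewhere.

We work with a class $\mathcal F$ of positive, twice differentiable densities which vanish faster than $x^{1/2}$ at zero, in an integrated sense. Any number of modes and heavy tails are allowed. Our criterion is the integrated squared error (ISE), to first order, for bandwidths of order $n^{-2/5}$. We obtain three main results on $\mathcal F$.

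First, a weighted variance of the log data determines a sharp interval of gamma shapes which cannot hurt. A Fisher consistent estimator of the shape always lies inside this interval. Second, the way the start is fitted matters. Maximum likelihood can be arbitrarily harmful, and only one power is allowed in the weights. Third, damping the correction yields an estimator which always beats ALLL and both of Chen's estimators. A local combination keeps this property and also has no leading bias at the gamma model.

All comparisons are made at a fixed density, between estimators with the same asymptotic variance. Higher order corrections such as those in Igarashi and Kakizawa (2018) attain faster rates under more smoothness, and we do not compare with them.

The paper is organized as follows. Section 2 recalls the estimators and Section 3 gives their large sample properties. Section 4 contains the dominance results, together with examples and an extension to symmetric kernels. Section 5 concludes. Proofs are collected in an appendix.

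## 2 Local multiplicative bias correction with a gamma start

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. We write $\mathbf G(\alpha,\beta)$ for the gamma law with shape $\alpha$ and scale $\beta$. For a bandwidth $b$, put $y=x/b$ and let $K_x$ be the density of $\mathbf G(y+1,b)$. With $S(a)=a^ae^{-a}/\Gamma(a)$ and $H(q)=q-1-\log q$,

$$K_x(u)=x^{-1}S(y)\,e^{-yH(u/x)}. \tag{2.1}$$

Define

$$\hat f(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad \hat\eta(x)=\frac{\sum_iK_x(X_i)(X_i-x)}{b\sum_iK_x(X_i)}.$$

Here $\hat f$ is Chen's first estimator (G1), and $\hat\eta$ estimates $\eta(x)=1+xf'(x)/f(x)$. Chen's second estimator (G2) equals $\hat f(x-b)$ for $x\ge2b$ and $\hat f(x^2/(4b))$ for $x<2b$.

ALMBC fits the model $f_0(u)\theta_1e^{\theta_2(u-x)}$ by local likelihood, where $f_0$ is a $\mathbf G(\alpha,\beta)$ density. The product of this model and $K_x$ is a multiple of a gamma density with shape $y+\alpha$. The likelihood equations give it mass $\hat f(x)$ and mean $x+b\hat\eta(x)$. The estimator is therefore $\hat fQ_\alpha$, where

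$$Q_\alpha(x)=\frac{S(y+\alpha)}{S(y)}\exp\left\{-(y+\alpha)H\left(\frac{y}{y+\hat\eta(x)}\right)\right\}.$$

The scale $\beta$ drops out. We embed this estimator in the family

$$\tilde f_{\alpha,c}=\hat f\,Q_\alpha^{\,c},\qquad 0\le c\le1. \tag{2.2}$$

The choice $c=0$ gives G1 and $c=1$ gives ALMBC. The choice $\alpha=c=1$ gives ALLL.

## 3 Large sample properties

Let $\mathcal F$ be the class of positive, twice continuously differentiable densities on $(0,\infty)$ such that

$$\int_0^\infty\left\{(f/x)^2+f'^2+(xf'')^2\right\}dx<\infty,\qquad E\left[X^{-3/2}(1+\log^2X)\right]<\infty.$$

It contains the gamma and Weibull densities with shape above $3/2$, all lognormal and inverse gamma densities, and their finite mixtures. Put

$$\mu_{\alpha,c}=2f'+xf''+c\,(\alpha-\eta^2)f/x,\qquad B(\alpha,c)=\int_0^\infty\mu_{\alpha,c}^2\,dx.$$

Note that $\mu_{\alpha,1}=xf\{\log(f/f_0)\}''$, in agreement with the pointwise bias found by H&S. The three estimators without a start have constants $B_{G1}=B(\alpha,0)$, $B_{LL}=B(1,1)$ and $B_{G2}=\int(xf'')^2dx$.

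**Proposition 1** *Let $f\in\mathcal F$ and let $b$ be nonrandom, with $n^{2/5}b$ bounded away from zero and infinity. Suppose that $\hat\alpha\to\alpha$ in probability and $\Pr(\hat\alpha\ge1)\to1$. Then*

$$\int_0^\infty(\tilde f_{\hat\alpha,c}-f)^2dx=\frac{b^2}{4}B(\alpha,c)+\frac{E(X^{-1/2})}{2\sqrt\pi\,nb^{1/2}}+o_p(n^{-4/5}). \tag{3.1}$$

*The same expansion holds for G2 with the constant $B_{G2}$.*

An estimator with a smaller constant thus has a smaller ISE with probability tending to one. This holds even at the asymptotically optimal bandwidth of its rival. Minimized over $b$, the leading part of (3.1) is proportional to $B^{1/5}$.

The constants are best compared on the log scale. Let $g(t)=e^{-t/2}f(e^t)$, and define the integrals over the real line

$$N=\int g^2,\quad P=\int g'^2,\quad A=\int g''^2,\quad T=\int\frac{g'^3}{g},\quad J=\int\frac{g'^4}{g^2}.$$

**Lemma 1** *For $f\in\mathcal F$ these integrals are finite, and $B_{G2}=A+P/2+N/16$. With $m=3/4+c(\alpha-9/4)$,*

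$$B(\alpha,c)=A+c\left(c-\tfrac23\right)J-2c(2-3c)T+\left\{(2-3c)^2-2(1+c)m\right\}P+m^2N. \tag{3.2}$$

In particular, the effect of the start is

$$B(\alpha,1)-B_{LL}=(\alpha-1)\left\{(\alpha-2)N-4P\right\}. \tag{3.3}$$

## 4 Dominance with a fitted start

### 4.1 Shapes which cannot hurt

The sign of (3.3) depends on $P/N$, which involves the derivative of the unknown density. For $\alpha>1$, however, a lower bound on this ratio is enough, and a moment provides one.

Since $g(t)\,dt=x^{-3/2}f(x)\,dx$, the function $g$ is proportional to the density of $\log X$ after weighting by $X^{-3/2}$. Let $v=v(f)$ be the variance of this weighted law. By the law of large numbers it is consistently estimated by

$$\hat v=\sum_iw_i\Big(\log X_i-\sum_jw_j\log X_j\Big)^2,\qquad w_i=\frac{X_i^{-3/2}}{\sum_jX_j^{-3/2}}.$$

Laeng and Morpurgo (1999) prove that

$$\int t^2|h|\int h'^2\ \ge\ \Lambda\int|h|\int h^2$$

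for functions on the real line with these four integrals finite. They show that the best constant is $\Lambda=0.428368\ldots$ Applied to $g$, centred at its mean, this gives

$$P\ge\Lambda N/v. \tag{4.1}$$

**Proposition 2** *Fix $v>0$ and $\alpha>0$. Then $B(\alpha,1)\le B_{LL}$ for every $f\in\mathcal F$ with $v(f)=v$ if and only if*

$$1\le\alpha\le2+4\Lambda/v.$$

*The inequality between the constants is strict for $\alpha$ in the interior of this interval.*

A shape fixed in advance is therefore harmless on all of $\mathcal F$ exactly when $1\le\alpha\le2$. The pseudo true shapes in the three designs of H&S are $1.5$, about $1.92$ and about $1.14$. All fall in this range, although the first two densities lie just outside $\mathcal F$.

### 4.2 Definition of the estimator

If $f$ is $\mathbf G(a,\beta)$ with $a>3/2$, the weighted law of $X$ is $\mathbf G(a-3/2,\beta)$. Hence $v=\psi'(a-3/2)$, where $\psi'$ is the trigamma function. This suggests the fit

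$$\hat\alpha^*=\tfrac32+(\psi')^{-1}(\hat v), \tag{4.2}$$

whose limit we denote by $\alpha^*$. It needs neither smoothing nor tuning.

**Proposition 3** *For every $f\in\mathcal F$,*

$$B(\alpha^*,1)<B_{LL}\le4B_{G1}.$$

*If $f$ is a gamma density with shape above $3/2$, then $B(\alpha^*,1)=0$.*

This answers our question on $\mathcal F$. The second inequality is the gamma kernel version of the bound of Hall and Tao (2002). It shows that ALMBC with the fit (4.2) asymptotically never needs more than $\sqrt2$ times the sample size of G1.

### 4.3 Other fits and other starts

Weights $X_i^{-\gamma}$ give a variance $\hat v_\gamma$ and a fit $\gamma+(\psi')^{-1}(\hat v_\gamma)$, which is Fisher consistent for shapes above $\gamma$. One could also change the family. For a general start $f_0$, the bias formula of H&S leads to the constant $B[f_0]=\int x^2f^2[\{\log(f/f_0)\}'']^2dx$.

**Proposition 4** *(i) Let $\alpha(f)$ be the limit of the maximum likelihood shape, or of the above fit with any $\gamma\ne3/2$. Then $B(\alpha(f),1)/B_{LL}$ is unbounded over the mixtures of a gamma and a lognormal density in $\mathcal F$.*

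*(ii) Let $f_0\in\mathcal F$ be a Weibull density, or an infinitely differentiable density which is not log concave. For every integer $r\ge1$ there is an $f\in\mathcal F$ with $B[f_0]>B_{LL}$, such that the first $r$ moments of $\log X$ under the weights $X^{-3/2}$ are the same for $f$ and $f_0$.*

Part (i) confirms the caution of H&S for their own implementation. By part (ii), no Fisher consistent fit based on finitely many of these moments gives Proposition 3 for a Weibull, lognormal or Burr start.

### 4.4 Improving on the gamma kernel estimators

ALMBC may still lose to G1 because of the term $J$ in (3.2). At $c=2/3$ both $J$ and $T$ disappear. We combine this exponent with the shape $\hat\alpha^\circ=3/2+1/\hat v$, whose limit is $\alpha^\circ$.

**Proposition 5** *For every $f\in\mathcal F$,*

$$B(\alpha^\circ,\tfrac23)\le\min(B_{G1},B_{G2},B_{LL})-\frac{10P}{9v}.$$

*If $2/3<c\le1$ and $\alpha$ is any continuous function of $v$, then $B(\alpha,c)>B_{G1}$ for some $f\in\mathcal F$.*

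The damped estimator has a nonzero leading bias at the gamma model. To remove it, we apply the full correction where the local slope $\hat\eta$ agrees with the value $\alpha-x/\beta$ implied by the model. Put $\hat\beta=\sum_iw_iX_i/(\hat\alpha^*-3/2)$ and

$$\hat z(x)=\hat v(1+9\hat v)\left(\hat\alpha^*+x/\hat\beta\right)^2\left\{\hat\eta(x)-\hat\alpha^*+x/\hat\beta\right\}.$$

With $\hat\chi=(1-|\hat z|)_+$, define

$$\check f=\hat\chi\,\tilde f_{\hat\alpha^*,1}+(1-\hat\chi)\,\tilde f_{\hat\alpha^\circ,2/3}. \tag{4.3}$$

**Proposition 6** *For every $f\in\mathcal F$ and $b$ as in Proposition 1, the estimator $\check f$ satisfies (3.1) with a constant*

$$\check B\le\min(B_{G1},B_{G2},B_{LL})-\frac{P}{9v}.$$

*If $f$ is a gamma density with shape above $3/2$, then $\check B=0$.*

The construction recalls pretest estimators of the Hodges type, but its window does not shrink with $n$. The window is narrow, and we have not optimized it. We regard (4.3) mainly as a proof that the two properties are compatible. Its two components are the more natural choices in practice.

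### 4.5 Examples

Table 1 reports $(B/B_{G1})^{1/5}$, the asymptotic ISE relative to G1 when each estimator uses its best bandwidth. The entries are evaluated from (3.2) and involve no simulation. A zero means that the bias constant vanishes.

Table 1: Asymptotic ISE relative to G1

| Density | $(A,J,T,P)/N$ | $v$ | G2 | ALLL | ALMBC, max. likelihood | ALMBC, fit (4.2) | Damped |
|---|---|---|---|---|---|---|---|
| Gamma, shape 3 | $(33,45,-12,12)/16$ | 0.935 | 0.89 | 0.98 | 0 | 0 | 0.66 |
| Weibull, shape 2 | $(7,15,-4,2)/4$ | 4.299 | 0.90 | 0.95 | 0.76 | 0.72 | 0.81 |
| Lognormal $(0,1)$ | $(3,3,0,2)/4$ | 1 | 0.84 | 1.01 | 0.98 | 0.77 | 0.48 |
| Inverse gamma, shape 2 | $(161,189,28,28)/16$ | 0.330 | 0.94 | 1.09 | 1.06 | 0.86 | 0.67 |

For the lognormal design of H&S, changing the fit alone lowers the asymptotic error by about a fifth. The damped estimator halves it.

### 4.6 Extensions

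Some restriction at the origin is necessary. The leading bias of ALLL vanishes at exponential densities, so no start can reduce it there. A simple safeguard is to revert to an estimator without a start whenever $\min_iX_i<(n^{-1}\log n)^{2/3}$.

For $f\in\mathcal F$, Markov's inequality gives $\Pr(X<x)=O(x^{3/2}/\log^2x)$ as $x\to0$. The safeguard is then triggered with probability tending to zero, and our results are unchanged. If instead $\liminf_{x\to0}x^{-1/2}f(x)>0$, the expected number of observations below the threshold diverges. The start is then discarded with probability tending to one.

We finally turn to symmetric kernels on $\mathbf R^d$. Standardize so that $f$ has identity covariance, and use a spherical kernel. With a log linear correction, the leading bias is proportional to $f\Delta\log(f/f_0)$, see H&J and, for $d=1$, Equation (2.3) of Hjort (1995). A normal start with covariance $\rho I$ has the constant

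$$B_\rho=\int f^2(\Delta\log f+d/\rho)^2.$$

Maximum likelihood corresponds to $\rho=1$, and the absence of a start to $\rho=\infty$.

**Proposition 7** *Let $f$ be a positive, twice continuously differentiable density on $\mathbf R^d$ with identity covariance. Assume that $f$, $\nabla f$, $\Delta f$ and $|\nabla f|^2/f$ are square integrable. Then $B_\rho<B_\infty$ for $1\le\rho<\infty$. For each $\rho<1$ and all large $d$, the reverse inequality holds for some such $f$.*

Here maximum likelihood lies exactly at the edge of the range which helps in every dimension. This proposition concerns the bias constants only.

## 5 Concluding remarks

For smooth densities which vanish fast enough at zero, a misspecified gamma start need not have any first order cost. The fit which achieves this is dictated by the loss function. Squared error and the gamma kernel single out the weights $X^{-3/2}$, and an uncertainty inequality turns a weighted variance into the required bound on a derivative. Our results are asymptotic. Since the weights emphasize small observations, finite sample behaviour deserves a separate study.

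## 6 Appendix

### 6.1 Proof of Lemma 1

With $t=\log x$,

$$f/x=x^{-1/2}g,\qquad f'=x^{-1/2}(g'+g/2),\qquad xf''=x^{-1/2}(g''-g/4),\qquad \eta=g'/g+3/2.$$

Hence $g$, $g'$ and $g''$ are square integrable, so $g$ and $g'$ tend to zero at $\pm\infty$. Moreover

$$x^{1/2}\mu_{\alpha,c}=g''-c\,g'^2/g+(2-3c)g'+mg, \tag{6.1}$$

and $B(\alpha,c)$ is the integral in $t$ of the square of (6.1).

For $\epsilon>0$, integrating the derivative of $g'^3/(g+\epsilon)$ gives

$$\int\frac{g'^4}{(g+\epsilon)^2}=3\int\frac{g''g'^2}{g+\epsilon}.$$

By Cauchy–Schwarz the left side is at most $9A$. Letting $\epsilon\to0$ yields $J\le9A$ and $\int g''g'^2/g=J/3$. This is the integration by parts behind the result of Hall and Tao (2002). Also $|T|\le(JP)^{1/2}$.

Squaring (6.1) and using $\int gg'=\int g'g''=0$ and $\int gg''=-P$ proves (3.2). The formula for $B_{G2}$ follows in the same way.

We record three special cases, with $q=g'^2/g+3g'$:

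$$B_{G1}=A+\tfrac52P+\tfrac9{16}N,\qquad B_{LL}=A+\tfrac13\int q^2+\tfrac14N,\qquad B(\alpha,\tfrac23)=A-\tfrac{10}3mP+m^2N. \tag{6.2}$$

### 6.2 Proof of Proposition 1

We may assume $1\le\hat\alpha\le\alpha+1$. The letter $C$ denotes constants free of $n$ and $x$. Note that $1/(nb^{1/2})$ is of exact order $b^2$. By Section 6.1, $f(x)\le Cx^{1/2}$ everywhere and $f(x)=o(x^{1/2})$ at zero.

*Step 1: the boundary.* For $x\le b$ we have $K_x(u)\le Cb^{-1}e^{-u/(2b)}$ and $1/S(y)\le C/y$. Since $e^{-H(q)}\le Cq^{3/4}$, it follows that $Q_{\hat\alpha}\le Cy^{-1/4}(y+\hat\eta)^{-3/4}$. Now $y+\hat\eta$ is the kernel weighted mean of the $X_i/b$. Jensen's inequality and $Q^c\le1+Q$ give

$$\hat f\le CU,\qquad\tilde f_{\hat\alpha,c}\le Cy^{-1/4}U,\qquad U=\frac1{nb}\sum_i(b/X_i)^{3/4}e^{-X_i/(3b)}.$$

Dominated convergence gives $EU=o(b^{1/2})$. Also $\mathrm{Var}\,U\le E(X^{-3/2})/(nb^{1/2})=O(b^2)$. Hence $(0,b)$ contributes $o_p(b^2)$ to the ISE. The same is true of $(0,2b)$ for G2.

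*Step 2: control of the tails.* From now on $x\ge b$, and $\xi$ has density $K_x$. Put $\mathcal Kh(x)=E[(1+\xi/x)h(\xi)]$.

For $0<y<1$, the sum $\sum_{j\ge0}\tau^{y+j}e^{-\tau}/\Gamma(y+j+1)$ is the $\mathbf G(y,1)$ distribution function at $\tau$. Integrating over $y$ shows that

$$\int_0^\infty K_x(u)\,dx\le1. \tag{6.3}$$

Also $(u/x)K_x(u)\le2K_{x+b}(u)$. So $\mathcal K$ has norm at most 3 on $L^1$ and on $L^\infty$, hence on $L^2$.

Call a sequence of nonnegative functions $r_n$ *tight* if

$$\lim_{M\to\infty}\limsup_n\int_{(b,\infty)\setminus[1/M,M]}r_n=0.$$

We claim that $(\mathcal Kh)^p$ is tight for $0\le h\in L^p$ and $p=1,2$. By the norm bound it suffices to treat bounded $h$ with compact support in $(0,\infty)$. For $u$ in this support, $M$ large and $x\notin[1/M,M]$, we have $xH(u/x)\ge(1+x)/C$. By (2.1) and $S(y)\le y^{1/2}$, $\mathcal Kh(x)\le Cb^{-2}e^{-(1+x)/(Cb)}$ there. This proves the claim.

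*Step 3: the bias of $\hat f$.* Let $F=E\hat f$. Taylor's formula gives

$$F-f=bf'+\int R_x(u)f''(u)\,du,$$

where $R_x(u)=E(\xi-u)_+$ for $u>x$ and $R_x(u)=E(u-\xi)_+$ for $u<x$. When $z$ has the sign of $u-x$,

$$K_x(u(1+z))\le K_x(u)e^{-(u/b)H(1+z)}.$$

We have $H(1+z)\ge\min(z^2,|z|)/C$, and $u\ge b$ in the case $z>0$. Integration in $z$ gives $R_x(u)\le CbuK_x(u)$.

Thus $|F-f|/b\le|f'|+C\mathcal K(|uf''|)$, whose square is tight. On compact subsets of $(0,\infty)$, a Taylor expansion gives $(F-f)/b\to f'+xf''/2$ uniformly. The convergence therefore holds in $L^2(b,\infty)$.

*Step 4: the stochastic terms.* Put

$$\hat D=\frac1n\sum_iK_x(X_i)\frac{X_i-x}{(xb)^{1/2}},\qquad D=E\hat D,\qquad Z=\hat f-F,\qquad Z_1=\hat D-D.$$

By (2.1), $K_x(u)\{1+(u-x)^2/(xb)\}\le C(xb)^{-1/2}$. Hence

$$b^{-2}E(Z^2+Z_1^2)\le Cx^{-1/2}F\le C\mathcal K(u^{-1/2}f),$$

which is tight. On a compact interval $I\subset(0,\infty)$ the same kernel bound gives $E(Z^4+Z_1^4)=O(b^4)$. There we also have $nb^{1/2}EZ^2\to f(x)/(2\sqrt{\pi x})$, see Chen (2000).

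Write $Z=n^{-1}\sum_iY_i$ with centred summands. In $L^2(I)$, (6.3) gives $\|Y_i\|^2\le Cb^{-1/2}$, while $E|\langle Y_1,Y_2\rangle|\le4\int_IF^2\le C$. Therefore

$$\mathrm{Var}\int_IZ^2=O(n^{-3}b^{-1}+n^{-2}b^{-1/2})=o(b^4).$$

Together with tightness, this shows that $\int_b^\infty Z^2$ equals the second term of (3.1) up to $o_p(b^2)$.

For bounded $\mu$ with compact support, (6.3) gives $\int Z\mu=O_p(n^{-1/2})$. Since $\|Z\|=O_p(b)$, approximation gives $\int Z\mu=o_p(b)$ for every $\mu\in L^2$.

*Step 5: the correction factor.* By Stirling's formula, $S(y+\hat\alpha)/S(y)=1+\hat\alpha/(2y)+O(y^{-2})$ for $y\ge1$. Separating the cases $\hat\eta^2\le y/4$ and $\hat\eta^2>y/4$, we get

$$|Q_{\hat\alpha}^c-1|\le|Q_{\hat\alpha}-1|\le C/y+C\min(1,\hat\eta^2/y).$$

Now $\hat f\min(1,\hat\eta^2/y)=\min(\hat f,\hat D^2/\hat f)$, and the map $(a,d)\mapsto\min(a,d^2/a)$ is Lipschitz on $a>0$. Integration by parts gives $D=y^{-1/2}E[(f\eta)(\xi)]$, so that $D^2/F\le y^{-1}E[(f\eta^2)(\xi)]$. Consequently

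$$|\tilde f_{\hat\alpha,c}-\hat f|\le C\left(b\,\mathcal Kh+|Z|+|Z_1|\right),\qquad h=(1+\eta^2)f/x. \tag{6.4}$$

The function $h$ is continuous, and it is square integrable by Lemma 1.

At fixed $x$, $\hat\eta=y^{1/2}\hat D/\hat f\to\eta$ in probability. Hence

$$(\tilde f_{\hat\alpha,c}-\hat f)/b\to c(\alpha-\eta^2)f/(2x)$$

in probability. By (6.4), the left side has bounded fourth moments on compact intervals and tight second moments. So the convergence also holds in integrated mean square.

Setting $Z=0$ on $(0,b)$, we have shown that

$$\tilde f_{\hat\alpha,c}-f=Z+\tfrac b2\mu_{\alpha,c}+o_p(b)\quad\text{in }L^2(0,\infty). \tag{6.5}$$

Step 4 now gives (3.1). For G2, the ISE over $(2b,\infty)$ is $\int_b^\infty\{\hat f(x)-f(x+b)\}^2dx$. Since $f(\cdot+b)-f=bf'+o(b)$ in $L^2$, the bias function $2f'+xf''$ is replaced by $xf''$.

### 6.3 Proofs of Propositions 2 and 3

Sufficiency and strictness in Proposition 2 follow from (3.3) and (4.1). If $\alpha<1$, then (3.3) is positive for every $f$.

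It remains to show that $vP/N$ can approach $\Lambda$ at any given $v$. Take a near extremal function for the inequality of Laeng and Morpurgo. Replace it by its absolute value, cut it off smoothly, and convolve it with a narrow normal density. The four integrals change arbitrarily little, and centring can only lower the second moment. A dilation sets the variance to $v$ without changing $vP/N$. The resulting $g$ is positive and smooth, and it decays with its derivatives at a Gaussian rate. A multiple of $x^{1/2}g(\log x)$ therefore belongs to $\mathcal F$.

For Proposition 3, comparing $\psi'(k)=\sum_{j\ge0}(k+j)^{-2}$ with integrals gives $\psi'(k)>1/k$. By convexity it also gives $\psi'(k)<1/(k-1/2)$ for $k>1/2$. Hence

$$3/2+1/v<\alpha^*<2+1/v. \tag{6.6}$$

As $4\Lambda>1$, Proposition 2 yields $B(\alpha^*,1)<B_{LL}$. At a gamma density, $\alpha^*$ is the true shape and $\mu_{\alpha^*,1}=0$.

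Finally, $\int q^2=J+6T+9P$, and

$$\int\left(g''+2g'+\tfrac34g\right)q=\tfrac13J+2T+\tfrac{27}4P\ge\tfrac13\int q^2.$$

By Cauchy–Schwarz, $\int q^2\le9B_{G1}$. Then (6.2) gives $B_{LL}\le4B_{G1}$.

### 6.4 Proof of Proposition 4

(i) Let $f_a$ be the $\mathbf G(a,1)$ density with $a>\max(4,\gamma)$, and let $\ell$ be the standard lognormal density. Take

$$f(x)\propto f_a(x)+\epsilon\lambda\ell(\lambda x),\qquad\epsilon=\lambda^{-(\gamma+3/2)/2}.$$

Let $\lambda\to\infty$ if $\gamma<3/2$, and $\lambda\to0$ if $\gamma>3/2$. Under the weights $X^{-\gamma}$, the second component contributes $O(\epsilon\lambda^\gamma\log^2\lambda)\to0$ to the log moments of order up to two. So $\alpha(f)\to a$. For maximum likelihood take $\gamma=0$. Then $EX$ and $E\log X$ converge to their values under $f_a$, and again $\alpha(f)\to a$.

In $g$, however, the second component has coefficient $\epsilon\lambda^{3/2}\to\infty$. After translation and multiplication by a constant, $g$ and its first two derivatives converge in $L^2$ to those of the standard normal density. Hence $P/N\to1/2$ and $B_{G1}/N\to41/16$. By (3.3) and $B_{LL}\le4B_{G1}$,

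$$\liminf B(\alpha(f),1)/B_{LL}\ge1+\tfrac4{41}(a-1)(a-4),$$

and $a$ can be taken arbitrarily large.

(ii) Let $g_0$ correspond to $f_0$, and put $p(t)=-x^2(\log f_0)''(x)$. Replacing $\alpha-1$ by $p$ in (6.1) with $c=1$ gives

$$B[f_0]-B_{LL}=\int\left\{2p(gg''-g'^2-gg')+(p^2-p)g^2\right\}dt. \tag{6.7}$$

This is finite at $g_0$, and its sign does not depend on the normalization of $g$. We take $g=g_0+h$, with $h$ smooth, compactly supported and orthogonal to $1,t,\dots,t^r$. Below, $\zeta\ge0$ is a nonzero smooth function with compact support and $\omega\to\infty$.

If $f_0$ is not log concave, place the support of $\zeta$ where $p<0$, and put

$$h=\omega^{-r-3/2}(d/dt)^{r+1}\{\zeta(t)\sin\omega t\}.$$

Then $h\to0$ uniformly and $hh''-h'^2=-\omega\zeta^2+O(1)$. The terms linear in $h$ tend to zero after integration by parts. So (6.7) equals $-2\omega\int p\zeta^2+O(1)$, which tends to $+\infty$.

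For a Weibull density with shape $\tau$, $p$ grows like $e^{\tau t}$. Put $h=\omega^{-r-1}\zeta(t-\omega)+h_1$. Here $h_1$ restores the moments, and is a combination of fixed smooth functions supported in $[0,1]$ with coefficients $O(1/\omega)$. Then (6.7) is at least $C^{-1}\omega^{-2r-2}e^{2\tau\omega}-Ce^{\tau\omega}$, which tends to $+\infty$.

In both cases $g>0$ for large $\omega$, so it defines a density in $\mathcal F$.

### 6.5 Proof of Proposition 5

Put $k=1/v$, so that $m=1/4+2k/3$. Since $\Lambda>2/5$, (4.1) gives $kN\le5P/2$. By (6.2),

$$B_{G2}-B(\alpha^\circ,\tfrac23)=\left(\tfrac43+\tfrac{20}9k\right)P-\left(\tfrac13+\tfrac49k\right)kN\ge\left(\tfrac12+\tfrac{10}9k\right)P.$$

The first claim follows because $B_{G1}\ge B_{G2}$ and $B_{LL}\ge B_{G2}-P/2$.

For the second claim, let $g_0$ correspond to any density in $\mathcal F$, and take $g(t)=g_0(t)+\omega^{-1/2}\zeta(\omega t)$. Then $v$ converges, $N$ and $P$ stay bounded, $J$ is of exact order $\omega$, and $T=O(\omega^{1/2})$. By (3.2),

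$$B(\alpha,c)-B_{G1}=c(c-2/3)J+O(\omega^{1/2})\to\infty.$$

### 6.6 Proof of Proposition 6

Let $\beta$, $z$ and $\chi$ be the limits in probability of $\hat\beta$, $\hat z$ and $\hat\chi$, the last two at fixed $x$. Since $0\le\hat\chi\le1$, dominated convergence shows that (6.5) holds for $\check f$ with bias function $\chi\mu_{\alpha^*,1}+(1-\chi)\mu_{\alpha^\circ,2/3}$. This gives (3.1). At a gamma density, $\chi\equiv1$ and $\check B=0$.

For general $f$ we work on the log scale, with primes denoting derivatives in $t$. Put

$$k=\frac1v,\qquad\epsilon=\frac{k^2}{k+9},\qquad\eta_0=\alpha^*-\frac x\beta,\qquad W=\alpha^*+\frac x\beta,\qquad\delta=\frac\epsilon{W^2}.$$

Then $\eta=\eta_0+\delta z$ and $\eta_0'=\eta_0-\alpha^*$. Let $\nu_1$ and $\nu_2$ be the expression (6.1) for $(\alpha^*,1)$ and $(\alpha^\circ,2/3)$. With $a=3\alpha^*-2\alpha^\circ$,

$$\nu_1=g(\eta'-\eta+\alpha^*)=g\delta\left\{z'+(\delta'/\delta-1)z\right\},\qquad\nu_2-\nu_1=g(\eta^2-a)/3.$$

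Expanding the square and dropping the term $-\chi(2-\chi)(\nu_2-\nu_1)^2$ gives

$$\check B-B(\alpha^\circ,\tfrac23)\le-2\int\chi\nu_1(\nu_2-\nu_1)=-2\int g^2\chi\left\{z'+(\delta'/\delta-1)z\right\}\sum_{j=0}^2\rho_jz^j, \tag{6.8}$$

where $\rho_0=\delta(\eta_0^2-a)/3$, $\rho_1=2\eta_0\delta^2/3$ and $\rho_2=\delta^3/3$.

We have $|\eta_0|\le W$, $|\eta_0'|\le W$ and $|\delta'|\le2\delta$. By (6.6), $0<a<3\alpha^*-3<W^2$ and $W>k+3/2$. The latter implies $\delta<W/10$. Therefore

$$\sum_j|\rho_j|\le\left(\tfrac13+\tfrac1{15}+\tfrac1{300}\right)\epsilon\le\tfrac12\epsilon,\qquad\sum_j|\rho_j'|\le\left(\tfrac43+\tfrac13+\tfrac1{50}\right)\epsilon\le2\epsilon.$$

Let $\Phi_j(z)=\int_0^zs^j(1-|s|)_+ds$, so that $|\Phi_j|\le1/2$. We integrate the terms in $z'$ by parts, and the boundary terms vanish because $g\to0$. These terms contribute

$$2\sum_j\int\Phi_j(z)\left(2gg'\rho_j+g^2\rho_j'\right)\le\epsilon\left\{(NP)^{1/2}+2N\right\}.$$

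Since $|z^{j+1}\chi|\le1/4$, the remaining terms contribute at most $3\epsilon N/4$. Using $(NP)^{1/2}\le P+N/4$ and $kN\le5P/2$, we bound (6.8) by

$$\epsilon(P+3N)\le kP\,\frac{k+15/2}{k+9}<kP.$$

Proposition 5 completes the proof.

### 6.7 Proof of Proposition 7

Integration by parts gives

$$B_\rho-B_\infty=\frac d\rho\left\{\frac d\rho\int f^2-4\int|\nabla f|^2\right\}. \tag{6.9}$$

Centre $f$ at its mean and let $h$ be its symmetric decreasing rearrangement. Then $\int h=1$, $\int h^2=\int f^2$, $\int|x|^2h\le d$ and $\int|\nabla h|^2\le\int|\nabla f|^2$, see Lieb and Loss (2001, Chapters 3 and 7). The function $h$ decreases in $|x|$. It is not a multiple of an indicator, since its gradient is square integrable. Hence

$$\iint(|x|^2-|u|^2)\{h(x)-h(u)\}h(x)h(u)\,dx\,du<0,$$

which gives $\int|x|^2h^2<d\int h^2$. Heisenberg's inequality

$$4\int|x|^2h^2\int|\nabla h|^2\ge d^2\Big(\int h^2\Big)^2$$

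now yields $4\int|\nabla f|^2>d\int f^2$. So (6.9) is negative for $\rho\ge1$.

For the converse take $f\propto(1-|x|^2)_+^s$ with $s\ge1$. Beta integrals give the scale invariant identity

$$\frac{4E|X|^2}{d^2}\,\frac{\int|\nabla f|^2}{\int f^2}=\frac{2s}{2s-1}\cdot\frac{d+4s}{d+2s+2}.$$

Given $\rho<1$, choose $s$ with $2s/(2s-1)<1/\rho$. The right side is then below $1/\rho$ for all large $d$. Convolution with a narrow normal density preserves this inequality and gives the required regularity. After rescaling to identity covariance, (6.9) is positive.
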